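\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|\,#1\,\rangle}
\newcommand{\bra}[1]{\langle\,#1\,|}
\newcommand{\av}[1]{\bigl\langle #1 \bigr\rangle}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\CH}{{\cal H}}
\newcommand{\Oav}{\hat\Omega_{\rm av}}

\begin{document}
\title{Optimal estimation of an observable's expectation value
from the divergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Hayashi, Horibe, and Hashimoto on
the best estimate of an expectation value from $N$ copies of a uniformly
distributed pure state. The optimal measurement, the optimal estimate, and
the minimum mean squared error all follow from one identity, which is the
divergence theorem on the unit ball of the single-copy Hilbert space. The
proof uses no symmetric subspace, phase averaging, or posterior
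distribution, and the only integral to be evaluated is that of a power of
the radius. The same method covers unbiased estimation and states with real
amplitudes.
\end{abstract}

\maketitle

\section{Introduction}
The expectation value of an observable $\Omega$ is usually estimated by
measuring $\Omega$ on each of $N$ copies of a state and averaging the
results. There are two ways in which one might hope to do better. One can
process the data differently, and one can measure the copies jointly.
D'Ariano, Giovannetti, and Perinotti proved that neither helps if the
estimate has to be unbiased for all states \cite{DAriano06}.

Hayashi, Horibe, and Hashimoto solved the problem without this constraint
for a uniformly distributed pure state in $d$ dimensions \cite{Hayashi06}.
Their theorem states that the minimum of the mean squared error over all
joint measurements and all estimates is
\begin{equation}
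  \Delta_{\rm opt}=\frac{d\,\tr\Omega^2-(\tr\Omega)^2}{d(d+1)(N+d)},
  \label{Delta_opt}
\end{equation}
and that it is attained by measuring $\Omega$ on each copy and reporting
\begin{equation}
  \omega_{\rm opt}=\frac{1}{N+d}
     \Bigl(\tr\Omega+\sum_{n=1}^N\Omega_{i_n}\Bigr),
  \label{omega_opt}
\end{equation}
where $\Omega_{i_1},\ldots,\Omega_{i_N}$ are the observed eigenvalues.
Their proof expresses averages through the projectors onto symmetric
subspaces, decomposes the permutations of $N+1$ objects to take a partial
trace, and evaluates traces of one- and two-body operators.

Two later arguments rest on symmetry. The same authors integrated over the
phases of the amplitudes in the occupation-number representation
\cite{Horibe06}, and Marvian and Spekkens applied a generalization of
Schur--Weyl duality \cite{Marvian14}. Both arguments show, for a wide class
of error functions, that measuring $\Omega$ on each copy suffices. To reach
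Eqs.~(\ref{Delta_opt}) and (\ref{omega_opt}) from there, one still has to
solve a classical Bayesian problem. One identifies the prior of the outcome
probabilities as a Dirichlet distribution, obtains the posterior mean by
Laplace's rule of succession (see, for example, \cite{Shchesnovich14}), and
averages the posterior variance.

A single qubit suggests a more direct route. Let $u$ be the expectation
value of $\sigma_z$, which is uniformly distributed on $[-1,1]$. The
outcome $+1$ has probability $(1+u)/2$, and
\begin{equation*}
  (1-3u)(1+u)=\frac{{\rm d}}{{\rm d}u}\bigl\{(1-u^2)(1+u)\bigr\}.
\end{equation*}
The right-hand side integrates to zero, so the mean of $u$ given this
outcome is $1/3$. Here the best estimate was found by differentiating the
outcome probability. This device is familiar from the work of Diaconis and
Ylvisaker on conjugate priors \cite{Diaconis79}.

In this paper we show that one such differentiation handles all quantum
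measurements at once, for every $N$ and $d$. Together with the usual
completion of the square, which goes back to Personick \cite{Personick71}
and is also used in Ref.~\cite{Hayashi06}, it proves the whole theorem.
Neither the reduction to a classical problem nor the solution of that
problem is needed. The proof is given in Sec.~II and assumes only linear
algebra and the divergence theorem for a ball.

\section{Optimal estimation by the divergence theorem}
Let $\Omega$ be a Hermitian operator on a $d$-dimensional Hilbert space
$\CH$, with eigenvalues $\Omega_i$ and orthonormal eigenvectors $\ket{i}$.
For $\phi\in\CH$ and an operator $X$ on $\CH^{\otimes N}$ we write
\begin{equation*}
  f=\bra{\phi}\Omega\ket{\phi},\qquad
  [X]=\bra{\phi^{\otimes N}}X\ket{\phi^{\otimes N}},
\end{equation*}
and $\langle\cdots\rangle$ stands for the uniform average over the sphere
$\|\phi\|=1$. A strategy consists of a positive-operator-valued measure
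(POVM) $\{E_a\}$ on $\CH^{\otimes N}$ and real estimates $\omega_a$ of $f$.
With $M_k=\sum_a\omega_a^kE_a$, its squared error in the normalized state
$\phi$ is
\begin{equation}
  \Delta=\sum_a[E_a](\omega_a-f)^2=[M_2]-2f[M_1]+f^2 .
  \label{Delta}
\end{equation}
We wish to minimize $\langle\Delta\rangle$. Infinite or continuous sets of
outcomes are allowed, with sums read as integrals. They raise no question
of convergence, since truncating the estimates at $\pm\|\Omega\|$ never
increases $\Delta$.

Let $\Omega(n)$ denote $\Omega$ acting on the $n$th copy. The numbers
(\ref{omega_opt}) are the eigenvalues of
\begin{equation}
  \hat\Omega=\frac{1}{N+d}\Bigl(\tr\Omega+\sum_{n=1}^N\Omega(n)\Bigr).
  \label{hatOmega}
\end{equation}
We first show that every Hermitian operator $A$ on $\CH^{\otimes N}$
satisfies
\begin{equation}
  \av{f\,[A]}=\av{\re[A\hat\Omega]}.
  \label{key}
\end{equation}

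Identify $\CH$ with $\mathbb{R}^{2d}$ by
$\ket{\phi}=\sum_j(x_j+{\rm i}y_j)\ket{j}$. The vector field $\Omega\phi$
has components $(\Omega_jx_j,\Omega_jy_j)$, so its divergence is
$2\,\tr\Omega$ and its outward normal component on the unit sphere is $f$.
By the product rule, the derivative of $[A]$ along this field is
\begin{equation}
  (\Omega\phi)\cdot\nabla[A]=2\,\re\sum_{n=1}^N[A\,\Omega(n)],
  \label{derivative}
\end{equation}
and therefore
\begin{equation}
  {\rm div}\bigl([A]\,\Omega\phi\bigr)=2(N+d)\,\re[A\hat\Omega].
  \label{div}
\end{equation}
Integrate this over the unit ball. By the divergence theorem, the left-hand
side gives the integral of $f[A]$ over the sphere. The right-hand side is
homogeneous of degree $2N$, and the radial integral
$\int_0^1r^{2N+2d-1}{\rm d}r$ cancels the factor $2(N+d)$, leaving the
integral of $\re[A\hat\Omega]$ over the sphere. This proves
Eq.~(\ref{key}).

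Next we compare $\Delta$ with the nonnegative quantity
\begin{align}
  R&=\sum_a\bigl[(\omega_a-\hat\Omega)E_a(\omega_a-\hat\Omega)\bigr]
     \nonumber\\
   &=[M_2]-2\,\re[M_1\hat\Omega]+[\hat\Omega^2].
  \label{R}
\end{align}
Subtracting a constant from $\Omega$ and from every $\omega_a$ lowers $f$
and $\hat\Omega$ by that constant, and leaves $\Delta$, $R$, and the
expression (\ref{Delta_opt}) unchanged. We may thus assume $\tr\Omega=0$,
in which case $[\hat\Omega]=Nf/(N+d)$. Subtract Eq.~(\ref{R}) from
Eq.~(\ref{Delta}), average, and apply Eq.~(\ref{key}) with $A=M_1$ and with
$A=\hat\Omega$. The strategy drops out:
\begin{equation}
  \av{\Delta}-\av{R}=\av{f^2-f[\hat\Omega]}=\frac{d}{N+d}\av{f^2}.
  \label{difference}
\end{equation}
The last average is given by Eq.~(\ref{key}) once more, now for a single
copy and $A=\Omega$:
\begin{equation}
  \av{f^2}=\frac{\av{\bra{\phi}\Omega^2\ket{\phi}}}{d+1}
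          =\frac{\tr\Omega^2}{d(d+1)},
  \label{f2}
\end{equation}
because $\langle x_j^2+y_j^2\rangle=1/d$ for each $j$ by symmetry. Hence
every strategy obeys
\begin{equation}
  \av{\Delta}=\Delta_{\rm opt}+\av{R}\ge\Delta_{\rm opt}.
  \label{result}
\end{equation}

Finally, let the $E_a$ be the projectors onto the product vectors
$\ket{i_1\cdots i_N}$, and let $\omega_a$ be given by
Eq.~(\ref{omega_opt}). Then $(\omega_a-\hat\Omega)E_a=0$, so that $R=0$.
We conclude that the minimum mean squared error is $\Delta_{\rm opt}$, and
that separate measurements of $\Omega$ with the estimate
$\omega_{\rm opt}$ attain it. This completes the proof of the theorem.

For the qubit of Sec.~I we have $\hat\Omega=\sigma_z/3$ and
$\langle f^2\rangle=1/3$. The estimates are $\pm1/3$, and
Eq.~(\ref{difference}) gives the error $2/9$.

\section{Estimation under the unbiasedness condition}
Reference~\cite{Hayashi06} also shows that the sample average is optimal
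among strategies that are unbiased for all pure states. The proof there
uses a lemma characterizing the operators $A$ for which $[A]$ vanishes
identically. The derivative (\ref{derivative}) can replace that lemma: we
differentiate the unbiasedness condition, as one does in deriving the
Cram\'er--Rao bound \cite{Helstrom76}.

Put $\Oav=\frac1N\sum_n\Omega(n)$, and consider any strategy for which
$M_1$ and $M_2$ exist. Unbiasedness means that $[M_1]=f=[\Oav]$ on the unit
sphere. By homogeneity $[M_1-\Oav]$ then vanishes on all of $\CH$, and
Eq.~(\ref{derivative}) gives
\begin{equation}
  \re[M_1\Oav]=[\Oav^2].
\end{equation}
If we replace $\hat\Omega$ by $\Oav$ in Eq.~(\ref{R}), the inequality
$R\ge0$ therefore reads $[M_2]\ge[\Oav^2]$. For every normalized $\phi$ we
obtain
\begin{align}
  \Delta=[M_2]-f^2&\ge[\Oav^2]-f^2\nonumber\\
   &=\frac1N\bigl(\bra{\phi}\Omega^2\ket{\phi}-f^2\bigr).
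\end{align}
The bound is the variance of the sample average, which is unbiased and is
thus optimal state by state.

\section{Discussion and Concluding Remarks}
We have derived the optimal strategy and its error from Eq.~(\ref{key})
alone. Each part of the estimate (\ref{omega_opt}) has a visible origin in
the proof. The sum of the observed data comes from the product rule for the
$N$ copies. The term $\tr\Omega$, interpreted in Ref.~\cite{Hayashi06} as
``default nonobserved'' data, is half the divergence of the field
$\Omega\phi$. The denominator $N+d$ comes from the radial integral.

The identity (\ref{key}) itself is known in other forms. It is equivalent
to the evaluation of the cross term in Ref.~\cite{Hayashi06}, where it is
obtained from permutation operators, and in the language of geometric
quantization it is a case of Tuynman's relation \cite{Tuynman87}. The
simplification here consists in reading it off from the divergence
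(\ref{div}), and in using it also for $A=\hat\Omega$ and $A=\Omega$, which
removes the remaining trace calculations. Our argument is tied to the
squared error. For other error functions one should turn to
Refs.~\cite{Horibe06,Marvian14}.

One may ask whether the proof relies implicitly on the random phases that
those references exploit. To see that it does not, let $\Omega$ be a real
symmetric matrix and let $\phi$ be uniform on the unit sphere of
$\mathbb{R}^d$, with all complex POVMs still allowed. Only the signs of the
amplitudes can now be averaged out, and this leaves coherence between
different occupation numbers, for instance between $\ket{11}$ and
$\ket{22}$. In Sec.~II, however, only two numbers change. The divergence of
$\Omega\phi$ becomes $\tr\Omega$, and the radial integral becomes
$1/(2N+d)$. Thus Eq.~(\ref{key}) holds with
\begin{equation}
  \hat\Omega=\frac{1}{2N+d}\Bigl(\tr\Omega+2\sum_{n=1}^N\Omega(n)\Bigr).
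\end{equation}
For traceless $\Omega$, the right-hand side of Eq.~(\ref{difference})
becomes $d\langle f^2\rangle/(2N+d)$, and Eq.~(\ref{f2}) becomes
$\langle f^2\rangle=2\,\tr\Omega^2/\{d(d+2)\}$. The minimum error for
general $\Omega$ is therefore
\begin{equation}
  \Delta_{\rm opt}^{\rm real}
   =\frac{2\bigl(d\,\tr\Omega^2-(\tr\Omega)^2\bigr)}{d(d+2)(2N+d)}.
\end{equation}
It is again attained by measuring $\Omega$ on each copy, but each default
data point now counts as half an observation.

\end{document}
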